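# The Price of Collision Avoidance in Noisy Mean-Field Swarm Control up to Close Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field control treats robots as points, and collision avoidance is usually added afterwards as if it were free. We determine its cost for noisy agents. We consider $N$ balls of diameter $\varepsilon$ on the two- or three-dimensional torus that must almost surely never collide, with Brownian single-integrator dynamics, quadratic effort and a bounded continuous task cost. At every fixed volume fraction below close packing, with diffusivity proportional to $\varepsilon$, the optimal cost converges to that of a first-order mean-field control problem with local congestion. The congestion term is a rescaling of the ground-state energy of the hard-sphere Bose gas. This holds for every convergent sequence of initial configurations whose gaps are at least a fixed fraction of $\varepsilon$. At vanishing volume fraction the congestion term is quadratic with an explicit coefficient. There we prove a lower bound for all initial configurations and attain it for suitably chosen ones. In this sense, collision avoidance at fixed noise is asymptotically free exactly when $N\varepsilon\to0$ in space, and exactly when $\log(1/\varepsilon)/N\to\infty$ in the plane.

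## I. Introduction

Mean-field control (MFC) makes large swarms tractable by replacing the agents with their distribution. For weakly interacting point agents, limit theorems justify this step [2], [3]. Robots, however, have a size and must not touch. Cui, Li, Fabian and Koeppl [1] therefore place an avoidance layer, such as an artificial potential field [4], underneath a mean-field planner, and prove near-optimality for agents of radius $o(1/N)$. Their model is in discrete time, and its avoidance maneuvers are neither disturbed by noise nor charged for. This leaves open which mean-field problem a swarm of noisy, embodied agents actually solves, particularly when it fills a positive fraction of space.

Several lines of work approach this question. Density constraints model congestion in crowds [5] and arise in static limits of hard spheres [6]. With noise and quadratic effort, a logarithmic transformation turns avoidance into a bosonic many-body problem. This is used in [7], together with a factorization ansatz, and in [8], which treats ergodic control and discusses the Gross–Pitaevskii scaling. The static dilute problem was solved by Dyson [9] and by Lieb, Seiringer and Yngvason (see [10]). Our dilute coefficient is theirs, and we borrow their ideas of localization and pair-correlated trial states. Large deviations of repelling paths have been studied for long times [11], for a time-averaged repulsion [12], and in sparse regimes [13]. The closest dynamical analogue of our dense result is one-dimensional: non-colliding Brownian motions on a line have an action with a cubic density term, as predicted by Matytsin [14] and proved by Guionnet and Zeitouni [15] through random matrices. We know of no published counterpart at positive volume fraction in higher dimensions.

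In this work, we show that the limit is the usual MFC problem with one additional running cost $\int\Phi(\rho_t)\,dx$, and we identify $\Phi$. In dense swarms the difficulty is that the agents must stay close to a many-body ground state, whose structure is unknown, while the macroscopic flow shears and compresses them. We carry ground states in moving cells and rebuild them at negligible cost. No spectral gap or uniqueness of phase is needed.

We make three contributions. (i) We prove a lower bound for all safe controllers, including centralized ones (Theorem 1). (ii) At any fixed volume fraction below close packing, with diffusivity proportional to the diameter, we attain this bound from all initial configurations with a uniform relative gap (Theorem 2, the main result). (iii) For dilute swarms with fixed or vanishing noise, we attain it from suitable initial configurations (Theorem 3), and deduce the exact range in which uncorrected MFC is valid (Corollary 2).

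## II. Swarm model

### A. Finite swarm model

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $d\in\{2,3\}$, and fix a horizon $T$. The agents have diameter $\varepsilon=\varepsilon_N>0$ and diffusivity $\nu_N>0$. Put
$$D_N=\{x\in\mathcal X^N:|x_i-x_j|>\varepsilon\text{ for all }i\ne j\}.$$
A *system* consists of a filtered probability space, independent Brownian motions $W^i$ and progressively measurable controls $u^i$, with dynamics and effort
$$dX^i_t=u^i_t\,dt+\sqrt{2\nu_N}\,dW^i_t,\qquad \mathcal E_N=\frac1{2N}\sum_{i=1}^N\mathbb E\int_0^T|u^i_t|^2dt<\infty .$$
It is *safe* if almost surely $X_t\in D_N$ for all $t$. Controls may use extra randomness, so deleting agents from a safe system leaves a safe system.

The empirical distributions $\mu^N_t=\frac1N\sum_i\delta_{X^i_t}$ form a path in $\mathcal K=C([0,T];\mathcal P(\mathcal X))$, which carries the uniform Wasserstein distance. The task is a bounded continuous cost $G\colon\mathcal K\to\mathbb R$, for example minus the discounted integral of a continuous reward $r(\mu_t)$. The value is
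$$V_N(x)=\inf\{\mathcal E_N+\mathbb E\,G(\mu^N):\text{safe systems with }X_0=x\},$$
with $\inf\emptyset=\infty$. We write $x^N\to m_0$ if the empirical measures of $x^N$ converge weakly to $m_0$. A configuration is *$r$-separated* if all its pair distances are at least $r$.

Let $\mathsf P_x$ be the law of $X$ for $X_0=x$ and $u=0$, and let $H$ denote relative entropy. The law $\mathsf Q$ of any system started at $x$ satisfies
$$2\nu_NH(\mathsf Q\,|\,\mathsf P_x)\le N\mathcal E_N. \tag{1}$$
Conversely, every $\mathsf Q$ of finite entropy is the law of a system for which (1) is an equality. This is Föllmer's representation, see [16].

### B. Mean-field swarm model

For a bounded open $\Omega\subset\mathbb R^d$, let $E(n,\Omega)$ be the infimum of $\int|\nabla\psi|^2$ over smooth $L^2$-normalized functions compactly supported in $\{x\in\Omega^n:|x_i-x_j|>1\text{ for }i\ne j\}$. Set $E(0,\Omega)=0$. Let $e$ be the largest lower semicontinuous convex function on $[0,\infty)$ such that
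$$L^de(n/L^d)\le E\big(n,(0,L-1)^d\big)\quad\text{for all }n\ge0,\ L>1. \tag{2}$$
Let $\rho_*$ be the maximal number density of a $1$-separated set in $\mathbb R^d$. Together with (2), the next lemma identifies $e$ as the usual ground-state energy per volume of the hard-sphere Bose gas [17].

**Lemma 1.** *The function $e$ is nondecreasing, vanishes at $0$, is finite and continuous on $[0,\rho_*)$, and is infinite above $\rho_*$. Let $\Omega$ be a parallelepiped with $\varrho=1/|\Omega|<\rho_*$, and let $\eta>0$. For all large $k$, there is a trial function for $E(k,k^{1/d}\Omega)$ with energy at most $k(e(\varrho)/\varrho+\eta)$ that keeps all points at distance at least $1$ from the boundary.*

*Proof.* Clearly $e\ge0=e(0)$, so convexity gives monotonicity. Slightly dilated pieces of dense packings make the right side of (2) finite at densities arbitrarily close to $\rho_*$. Periodic repetition shows that it is infinite when $n/L^d>\rho_*$. This proves the first assertion.

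Take $\varrho<\varrho'<\rho_*$ and $\delta>0$. By the definition of a convex envelope, there are two pairs $(n_j,L_j)$ and weights $\theta_j\ge0$ of sum one such that
$$\sum_j\theta_j\frac{n_j}{L_j^d}=\varrho',\qquad\sum_j\theta_j\frac{E(n_j,(0,L_j-1)^d)}{L_j^d}\le e(\varrho')+\delta .$$
Fill a fraction $\theta_j-o(1)$ of $k^{1/d}\Omega$ with disjoint cubes of side $L_j$, away from the boundary. The product of nearly optimal trial functions in these cubes has at least $k$ points and energy at most $k(e(\varrho')+2\delta)/\varrho$. By Fubini's theorem, the surplus variables can be frozen without increasing the Rayleigh quotient. Take $\varrho'$ close to $\varrho$ and $\delta$ small. ∎

Put $h=N^{-1/d}$ and $a=\varepsilon/h$. Let $c(a)=4\pi a$ for $d=3$ and $c(a)=2\pi/\log(1/a)$ for $d=2$, and define
$$g_N=2\nu_N^2h^{-2}c(a)=\begin{cases}8\pi\nu_N^2N\varepsilon,&d=3,\\ 4\pi\nu_N^2N/\log\big(1/(\varepsilon\sqrt N)\big),&d=2.\end{cases}$$

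**Assumption 1.** *One of the following holds as $N\to\infty$.*

- *Dense regime: $N\varepsilon^d\to\varphi\in(0,\rho_*)$ and $\nu_N/\varepsilon\to\kappa\in(0,\infty)$. We set $\nu=0$ and $\Phi(\rho)=2\kappa^2e(\varphi\rho)/\varphi$.*
- *Dilute regime: $N\varepsilon^d\to0$, $\nu_N\to\nu\in[0,\infty)$ and $g_N\to g\in[0,\infty)$. We set $\Phi(\rho)=g\rho^2$.*

The limiting effort of a path $m\in\mathcal K$ is
$$\mathcal E(m)=\inf_b\int_0^T\!\!\int\frac{|b|^2}2\,dm_t\,dt+\int_0^T\!\!\int\Phi(m_t(x))\,dx\,dt, \tag{3}$$
where $b$ ranges over drifts with $\partial_tm+\operatorname{div}(bm)=\nu\Delta m$ in distributions. If $\Phi\equiv0$, the last term is zero. Otherwise it is infinite unless $m_t$ has a density for almost every $t$. The mean-field value is
$$V(m_0)=\inf\{\mathcal E(m)+G(m):m\in\mathcal K\text{ starts at }m_0\}.$$

We will use the dual form of (3). Let $\Phi^*(p)=\sup_{\rho\ge0}(p\rho-\Phi(\rho))$. A *test pair* consists of smooth functions $U$ and $p\ge0$ on $[0,T]\times\mathcal X$ that vanish for $t\le\tau$, for some $\tau>0$. If $\Phi\equiv0$, we require $p=0$. Define the bounded continuous functional
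$$\Lambda_{U,p}(m)=\int U_T\,dm_T-\int_0^T\!\!\int\Big(\partial_tU+\nu\Delta U+\frac{|\nabla U|^2}2-p\Big)dm_t\,dt-\int_0^T\!\!\int\Phi^*(p)\,dx\,dt .$$
Then
$$\mathcal E(m)=\sup_{U,p}\Lambda_{U,p}(m). \tag{4}$$
Indeed, the supremum over $U$ is the first term of (3), by the Riesz representation theorem as in [18]. The supremum over $p$ is the second term, by Legendre duality for convex superlinear integrands [19]. Nonnegative $p$ suffice because $\Phi$ is nondecreasing. By separability, countably many test pairs suffice.

### C. A lower bound for all safe controllers

We begin with a static inequality.

**Lemma 2.** *Let Assumption 1 hold with $\Phi\not\equiv0$, and fix $M$. Uniformly over functions $q>0$ and $p\ge0$ on $\mathcal X$ with $|\nabla\log q|,\,p,\,|\nabla p|\le M$, and over $F\in H^1_0(D_N)$,*
$$2\nu_N^2\int|\nabla F|^2q^{\otimes N}\ge\int\Big(\sum_ip(x_i)-N\!\int_{\mathcal X}\Phi^*(p)-o(N)\Big)F^2q^{\otimes N}. \tag{5}$$

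*Proof.* We may take $F\in C_c^\infty(D_N)$. Tile $\mathcal X$ by cubes $Q$ of side $L\varepsilon$ in the dense regime and $Lh$ in the dilute regime. Here $L=L_N$ converges to a large constant, which is sent to infinity last. Let $p_Q$ be the value of $p$ at the center of $Q$. When boundedly many variables move within $O(Lh)$ of one cube, $q^{\otimes N}$ changes only by a factor $1+o(1)$.

*Dense regime.* Choose smooth $\chi_Q$ supported in the concentric open cubes of side $(L+\sqrt L)\varepsilon$, with $\sum\chi_Q^2=1$ and $\sum|\nabla\chi_Q|^2\le C/(L\varepsilon^2)$. For $\mathbf Q=(Q_1,\dots,Q_N)$ put $F_{\mathbf Q}=F\prod_i\chi_{Q_i}(x_i)$. Pointwise,
$$\sum_{\mathbf Q}F_{\mathbf Q}^2=F^2,\qquad\sum_{\mathbf Q}|\nabla F_{\mathbf Q}|^2\le|\nabla F|^2+\frac{CN}{L\varepsilon^2}F^2 .$$
Fix $\mathbf Q$ with $F_{\mathbf Q}\ne0$. The number $n$ of indices assigned to a cube $Q$ is bounded in terms of $L$. Freeze the other variables and apply (2) with side $\ell=L+\sqrt L+1$:
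$$2\nu_N^2\sum_{i:Q_i=Q}\int|\nabla_iF_{\mathbf Q}|^2q^{\otimes N}\ge(1-o(1))\,2\kappa^2\ell^de(n/\ell^d)\int F_{\mathbf Q}^2q^{\otimes N}.$$
By the definition of $\Phi^*$,
$$2\kappa^2\ell^de(n/\ell^d)=\varphi\ell^d\,\Phi\big(n/(\varphi\ell^d)\big)\ge np_Q-\varphi\ell^d\Phi^*(p_Q).$$
Sum over the $(L\varepsilon)^{-d}$ cubes and then over $\mathbf Q$. This gives (5) with error $CN/\sqrt L+o(N)$.

*Dilute regime.* Let $\lambda_k(\alpha)$ be the infimum of $\int|\nabla\psi|^2$ over normalized $\psi\in H^1((0,1)^{dk})$ that vanish when two points are within distance $\alpha$. We claim that, for fixed $k$,
$$\lambda_k(\alpha)\ge(1-o(1))\,k(k-1)\,c(\alpha)\qquad(\alpha\to0). \tag{6}$$
It suffices to consider $\psi\ge0$ of energy $O(c(\alpha))$. These tend to $1$ in $H^1$ by Poincaré's inequality. Fix $i$ and a small $s$. Let $Y_s$ be the set of positions of the other points for which the balls $B_s(x_j)$ are disjoint and inside the unit cube. On $Y_s$, Cauchy–Schwarz along rays gives
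$$\int_{B_s(x_j)}|\nabla_i\psi|^2dx_i\ge\frac{c(\alpha)}{|\partial B_s|}\int_{\partial B_s(x_j)}\psi^2 .$$
By the trace theorem, the integral of this spherical average over $Y_s$ tends to $|Y_s|$. Summing over $j\ne i$ and over $i$, and then letting $s\to0$, proves (6).

Now partition $\mathcal X^N$ into products of cubes, and fix one product. Put $z_Q=L^dp_Q/(2g)$, and fix an integer $n_0\ge1$ exceeding every $2z_Q$. If $Q$ contains $n\le2n_0$ points, treat them as one group. Otherwise split them into groups of sizes between $n_0$ and $2n_0$. In both cases the group sizes $k$ satisfy
$$\sum k(k-1)\ge2z_Qn-z_Q^2-n .$$
Apply (6) to each group, using $c(a/L)=(1+o(1))L^{2-d}c(a)$. Up to a factor $1-o(1)$, the variables in $Q$ contribute at least the integral of $F^2q^{\otimes N}$ over the product, multiplied by
$$gL^{-d}\sum k(k-1)\ge np_Q-L^d\frac{p_Q^2}{4g}-\frac{gn}{L^d}.$$
There are $N/L^d$ cubes, and $\Phi^*(p)=p^2/(4g)$. Summation gives (5) with error $gN/L^d+o(N)$. ∎

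A Feynman–Kac estimate, in the spirit of [20], turns this into a statement about paths.

**Lemma 3.** *Under Assumption 1, for every test pair and every sequence $x^N$,*
$$\limsup_{N\to\infty}\frac{2\nu_N}N\log\mathsf E_{x^N}\Big[\exp\Big(\frac N{2\nu_N}\Lambda_{U,p}(\mu^N)\Big);\ X_t\in D_N\text{ for all }t\Big]\le0 .$$

*Proof.* Replacing $\nu$ by $\nu_N$ changes $\Lambda_{U,p}$ by a uniform $o(1)$. By the formulas of Itô and Girsanov, it suffices to show
$$\log\mathsf E^U_{x^N}\Big[e^{\frac1{2\nu_N}\int_\tau^T\sum_ip(t,X^i_t)dt};\ X_t\in D_N\text{ for }t\ge\tau\Big]\le\frac N{2\nu_N}\Big(\iint\Phi^*(p)+o(1)\Big), \tag{7}$$
where under $\mathsf E^U$ the agents are independent with drift $\nabla U$. This is trivial if $p=0$. Until time $\tau$ the agents are free Brownian motions. By symmetry, we may replace the density of $X_\tau$ by its symmetrization $w$.

We first find a probability density $q_\tau$ with $w\le K_Nq_\tau^{\otimes N}$. If $\nu=0$, take $q_\tau=1$. The heat kernel bound gives $\log K_N=O(N\log(1/\nu_N))=o(N/\nu_N)$.

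If $\nu>0$, fix $\delta>0$. Round the starting points to a grid of $n_\delta$ points, so fine that each heat kernel at time $\tau$ changes by a factor at most $e^\delta$. Let $\bar\mu$ be the rounded empirical measure. The symmetrized rounded configuration is an i.i.d. sample from $\bar\mu$ conditioned to have empirical measure $\bar\mu$. This is the most likely outcome among at most $(N+1)^{n_\delta}$. Hence we may take for $q_\tau$ the heat evolution of $\bar\mu$, with $K_N=e^{\delta N}(N+1)^{n_\delta}$.

For $t\ge\tau$, let $\partial_tq+\operatorname{div}(q\nabla U)=\nu_N\Delta q$. The maximum principle, applied to $q$ and to $|\nabla q|^2$, bounds $|\nabla\log q_t|$ uniformly in $t$ and $N$. Start the process from $q_\tau^{\otimes N}$, kill it outside $D_N$, and weight it as in (7). Write its density as $F_tq_t^{\otimes N}$. Integration by parts, justified on smooth subdomains exhausting $D_N$, and Lemma 2 give
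$$\begin{aligned}\frac d{dt}\int F_t^2q_t^{\otimes N}&=-2\nu_N\int|\nabla F_t|^2q_t^{\otimes N}+\frac1{\nu_N}\int\sum_ip(t,x_i)F_t^2q_t^{\otimes N}\\&\le\frac N{\nu_N}\Big(\int\Phi^*(p_t)+o(1)\Big)\int F_t^2q_t^{\otimes N}.\end{aligned}$$
The expectation in (7) is at most $K_N(\int F_T^2q_T^{\otimes N})^{1/2}$, and $F_\tau\le1$. Gronwall's inequality proves (7), since $\delta$ is arbitrary. ∎

**Theorem 1.** *Under Assumption 1, consider safe systems with deterministic initial states and bounded effort. The laws of $\mu^N$ are tight. If $\mu^N\to\mu$ in law along a subsequence, then along it*
$$\liminf\mathcal E_N\ge\mathbb E\,\mathcal E(\mu).$$
*In particular, $\liminf V_N(x^N)\ge V(m_0)$ whenever $x^N\to m_0$.*

*Proof.* For smooth $f$, the process $\int f\,d\mu^N_t$ has drift bounded in $L^2(dt\otimes\mathbb P)$ and quadratic variation $O(1/N)$. This gives tightness, also for random initial states.

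Let $\Psi$ be the maximum of $0$ and finitely many $\Lambda_{U,p}$. Since $N/\nu_N\to\infty$, Lemma 3 also holds for $\Psi$. The entropy inequality and (1) give
$$\mathbb E\Psi(\mu^N)\le\mathcal E_N+\frac{2\nu_N}N\log\mathsf E_{x^N}\big[e^{N\Psi(\mu^N)/(2\nu_N)};\ X_t\in D_N\text{ for all }t\big]\le\mathcal E_N+o(1).$$
Pass to the limit in $N$, and then let $\Psi$ increase to $\mathcal E$ by (4). The last assertion follows by applying this to nearly optimal systems. ∎

## III. Methodology

We attain the lower bound with the two-level architecture of [1]. A mean-field plan prescribes the macroscopic motion, and a microscopic subroutine keeps the agents apart.

### A. From plans to controllers

A *smooth plan* is a smooth pair $(\rho,b)$ in which the $\rho_t$ are positive probability densities and $\partial_t\rho+\operatorname{div}(b\rho)=\nu\Delta\rho$. In the dense regime we also require $\varphi\max\rho<\rho_*$. The plan is *realizable* if there are safe systems, possibly with random initial states, such that $\mu^N_t\to\rho_t$ in probability for each $t$ and
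$$\limsup\mathcal E_N\le\int_0^T\!\!\int\Big(\frac{\rho|b|^2}2+\Phi(\rho)\Big)dx\,dt. \tag{8}$$
By tightness, $\mu^N\to\rho$ in probability in $\mathcal K$ as well.

**Lemma 4.** *Under Assumption 1, if every smooth plan is realizable, then every $m_0$ admits $x^N\to m_0$ with $V_N(x^N)\to V(m_0)$.*

*Proof.* By Theorem 1 we may assume $V(m_0)<\infty$. Take a nearly optimal path $m$ with flux $J=bm$. Mollify both in space, and replace the result by $((1-\delta)m+\delta,(1-\delta)J)$. In the dense regime, $m_t\le\rho_*/\varphi$ for all $t$ by weak continuity, so the new density stays strictly below this bound. Extend it constantly outside $[0,T]$, with flux $\nu\nabla m$, and mollify in time.

The integrand $|J|^2/(2m)+\Phi(m)$ is convex. We therefore obtain smooth plans arbitrarily close to $m$ whose cost (8) exceeds that of $(m,b)$ by arbitrarily little.

Realize such a plan and condition on $X_0$. The conditional total cost is at least $-\sup|G|$, and $\mu_0^N\to\rho_0$ in probability. Hence there are deterministic $x^N\to\rho_0$ whose conditional cost is at most the mean cost plus $o(1)$. A diagonal argument and Theorem 1 finish the proof. ∎

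Write $I(P)=4\int|\nabla\sqrt P|^2$ for the Fisher information. It is convex and translation invariant, so neither convolution nor symmetrization increases it. The next lemma uses Nelson's decomposition of a drift [21].

**Lemma 5.** *Let $Z(t)$ be a random path in a fixed compact subset of $D_N$ with a deterministic Lipschitz bound. Suppose that $Z(t)$ has density $P_t$ and that $\int_0^TI(P_t)\,dt<\infty$. Then there is a safe system with marginals $P_t$ and feedback*
$$u(t,x)=\mathbb E[\dot Z(t)\mid Z(t)=x]+\nu_N\nabla\log P_t(x). \tag{9}$$

*Proof.* The continuity equation for $Z$ can be written as $\partial_tP+\operatorname{div}(uP)=\nu_N\Delta P$, with $\iint|u|^2P<\infty$. The superposition principle [22, Theorem 2.5] states that a weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against it, is the marginal flow of a solution of the martingale problem. It applies on the torus by Euclidean embedding. The resulting process lies in the compact set at all rational times, and hence at all times. ∎

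### B. Collision avoidance in dense swarms

Packings of any density can be rearranged with little spare room. The procedure is a variant of the coordinate sweeps used for moving coins [23].

**Lemma 6.** *Let $X,Y\subset\mathbb R^d$ be $r$-separated sets of $n$ points, matched by a bijection with displacements at most $\sigma$. There is an $r$-separated motion from $X$ to a relabeling of $Y$ that stays within distance $\sigma+2r$ of the convex hull of $X\cup Y$. It depends measurably on the data, and its length is bounded in terms of $n$, $r$, $\sigma$ and $\operatorname{diam}(X\cup Y)$.*

*Proof.* Sort both sets by first coordinate. The $k$-th first coordinates differ by at most $\sigma$. Translate $X$ rigidly by $(\sigma+2r)\mathbf e_1$, so that $x_k^1\ge y_k^1+2r$ for all $k$. For $k=1,\dots,n$ in turn, move one point along the three segments
$$x_k\ \to\ x_k-r\mathbf e_1\ \to\ y_k+r\mathbf e_1\ \to\ y_k .$$
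Waiting points have first coordinate at least $x_k^1$, and placed points have first coordinate at most $y_k^1$. On the first segment, the moving point recedes from the waiting points and stays at least $r$ to the right of the placed ones. The last segment is symmetric. On the middle segment, the first coordinate alone separates it by $r$ from both groups. ∎

**Proposition 1.** *In the dense regime, every smooth plan is realizable.*

*Proof.* By Moser's theorem [24], some orientation-preserving diffeomorphism $\Gamma_0$ of $\mathcal X$ pushes Lebesgue measure to $\rho_0$. Compose it with the flow of $b$ to obtain $\Gamma_t$. Then $A_t(y)=D\Gamma_t(y)$ has determinant $1/\rho_t(\Gamma_ty)$. Below, $C$ depends only on the plan, $\varphi$ and $\kappa$, and $Q_0=(-\frac12,\frac12)^d$.

*Step 1: local ground states.* Fix a small $\eta>0$ and an integer $K\ge\eta^{-2}$. Divide $[0,T]$ into windows of equal length $\tau\le\eta^2$. Let $\mathcal B$ be a finite $\tau$-net in the compact set $\{A_t(y)\}$, and choose $B_j(y)\in\mathcal B$ within $\tau$ of $A_{j\tau}(y)$. For a large integer $k$, put $n=kK^d$ and $\lambda=(n/\varphi)^{1/d}$.

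For $B\in\mathcal B$, cut $H_B=(1-3\eta)\lambda BQ_0$ into $K^d$ congruent parallelepipeds. With $k$ points in each piece, the density is
$$\varrho_B=\frac{\varphi}{(1-3\eta)^d\det B},$$
which stays uniformly below $\rho_*$ for small $\eta$. Let $\pi_B$ be the product over the pieces of the squared trial functions from Lemma 1. For large $k$,
$$I(\pi_B)\le4n\big(e(\varrho_B)/\varrho_B+\eta\big)\quad\text{for all }B\in\mathcal B. \tag{10}$$
These finitely many densities have compact supports. So for all sufficiently small $\delta\in(0,\frac13)$, they are supported on $(1+3\delta)$-separated configurations. Fix such a $\delta$.

*Step 2: motion inside one cell.* Fix $y$, and sample independent configurations from $\pi_{B_j(y)}$, one for each window $j$. Define a path $Y(t)$ that rests at the $j$-th sample during window $j$. The exception is an initial interval of length $\eta\tau\delta^2$ in each window $j\ge1$, during which $Y$ moves there from the previous sample by Lemma 6, with $r=1+3\delta$.

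Matching consecutive samples piece by piece gives $\sigma\le C\lambda(\tau+1/K)\le C\lambda\eta^2$. The speeds are bounded independently of $N$. Assign the labels by an independent uniform permutation, so that $Y(t)$ has the symmetrization of $\pi_{B_j(y)}$ as its law while it rests.

Let $\xi_1,\dots,\xi_n$ be independent, with a fixed smooth density of finite Fisher information supported in the unit ball. The configuration $Y(t)+\delta\xi$ is $(1+\delta)$-separated. Its density $p_t$ satisfies the bound (10) while $Y$ rests, and $I(p_t)\le Cn/\delta^2$ at all times. Thus the transitions contribute at most $Cn\eta$ to $\int_0^TI(p_t)\,dt$.

During window $j$, both $H_{B_{j-1}(y)}$ (if $j\ge1$) and $H_{B_j(y)}$ lie in the convex set $(1-3\eta+C\eta^2)\lambda A_t(y)Q_0$. For small $\eta$ and large $k$, Lemma 6 therefore gives
$$Y_i(t)+\delta\xi_i\in(1-2\eta)\lambda A_t(y)Q_0 . \tag{11}$$

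*Step 3: assembly.* Tile $\mathcal X$ by $M^d$ cubes, where $M=\lceil(N/n)^{1/d}\rceil$, so that $1/M=(1+o(1))\lambda\varepsilon$. For each center $y$, use an independent copy of Step 2 and place $n$ agents at
$$Z_i(t)=\Gamma_t(y)+\varepsilon\big(Y_i(t)+\delta\xi_i\big).$$
By (11) and Taylor's formula, $\Gamma_t^{-1}Z_i(t)\in y+(1-\eta)Q_0/M$ for large $N$. Agents of different cells are thus at distance at least $\eta\lambda\varepsilon/C$, which exceeds $3\varepsilon$ for large $k$. The empirical measure of $Z(t)$ tends to $\rho_t$. Apply Lemma 5, and delete the $nM^d-N=o(N)$ surplus agents.

*Step 4: effort.* In the cell with center $y$, the feedback (9) is
$$u^i=\partial_t\Gamma_t(y)+O(\varepsilon)+(\nu_N/\varepsilon)\nabla_i\log p_t .$$
The last term has mean zero. The effort per agent and unit time in this cell is therefore
$$\tfrac12|\partial_t\Gamma_t(y)|^2+\frac{\kappa^2}{2n}I(p_t)+o(1).$$
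In window $j$ we have $\varrho_{B_j(y)}=\varphi\rho_t(\Gamma_ty)+O(\eta)$. Summing over the cells and using (10) and the continuity of $e$, we obtain
$$\limsup_N\mathcal E_N\le\int_0^T\!\!\int\Big(\frac{|b|^2}2+\frac{\Phi(\rho)}\rho\Big)(t,\Gamma_ty)\,dy\,dt+o_\eta(1).$$
The substitution $x=\Gamma_ty$ and a diagonal choice of $\eta\to0$ give (8). ∎

It remains to reach this construction from a prescribed configuration. For $1/s\in\mathbb N$, we call the half-open cubes of the grid of side $s$ *boxes*.

**Lemma 7.** *For each $\gamma\in(0,1]$ there is $C_\gamma$ such that the following holds for every $s$ and all sufficiently small $\varepsilon$. Let $x,y$ be $(1+\gamma/2)\varepsilon$-separated configurations with equally many points in each box. Then a $(1+\gamma/8)\varepsilon$-separated motion of duration $C_\gamma s$, with speeds at most $C_\gamma$, takes $x$ to a relabeling of $y$.*

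*Proof.* Measure lengths and times in units of $\varepsilon$, and tile the torus by cubic cells of side $L$. If $L$ is large in terms of $\gamma$, we can mark $n_0$ *sites* in each cell, periodically, with two properties. The sites are $(1+\gamma/4)$-separated, and $n_0$ is at least the size of any $(1+\gamma/2)$-separated subset of a cell. This is possible because $\rho_*(1+\gamma/4)^{-d}>\rho_*(1+\gamma/2)^{-d}$.

Group the cells into cubic blocks of $K^d$ cells. Here $K\ge2$ is so large that $(1-\theta)KL/2\ge3L+6$, where $\theta=(1+\gamma/8)/(1+\gamma/4)$. For small $\varepsilon$, we can increase $L$ by less than $1$ so that the blocks tile the torus and each box is a union of cells.

Suppose that two $(1+\gamma/4)$-separated configurations can be matched within each block with displacements at most $3L$. We join them by a *local move*: contract every block about its center by the factor $\theta$, apply Lemma 6 in each block with $r=1+\gamma/8$, and expand again.

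To check the contraction, lift to $\mathbb R^d$. Points $z,z'$ in blocks with centers $c,c'$ satisfy $(z-z')\cdot(c-c')\ge0$. Hence, for $\theta\le\theta'\le1$,
$$|\theta'(z-z')+(1-\theta')(c-c')|\ge\theta|z-z'| .$$
The choice of $K$ keeps the sweeps of different blocks apart. So a local move is $(1+\gamma/8)$-separated, and it can be performed in unit time with speeds at most $C_\gamma$.

One local move takes $x$ to a set of sites with the same cell counts, and the same holds for $y$. View the sites in a box as a Cartesian product of $d$ path graphs with at most $s/\varepsilon$ vertices each and one path graph with $n_0$ vertices.

The routing number $\operatorname{rt}$ of a graph is the number of rounds of disjoint edge swaps that suffices for every permutation of its vertices. By [25], it is at most $n$ for a path with $n$ vertices, and $\operatorname{rt}(\mathsf G\times\mathsf H)\le2\operatorname{rt}(\mathsf G)+\operatorname{rt}(\mathsf H)$. Thus $C(s/\varepsilon+n_0)$ rounds carry one occupied set to the other, in all boxes at once.

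Each edge lies in a block, either of the original block grid or of its diagonal shift by one cell. Each round therefore takes two local moves. ∎

**Theorem 2.** *In the dense regime, let $\gamma>0$, and let $x^N\to m_0$ be any sequence of $(1+\gamma)\varepsilon$-separated configurations. Then*
$$\lim_{N\to\infty}V_N(x^N)=\inf_{\rho,b}\Big\{\int_0^T\!\!\int\Big(\frac{\rho|b|^2}2+\frac{2\kappa^2}\varphi e(\varphi\rho)\Big)dx\,dt+G(\rho)\Big\}=V(m_0)<\infty,$$
*where $\partial_t\rho+\operatorname{div}(b\rho)=0$ and $\rho_0=m_0$. Moreover, every $m_0\in\mathcal P(\mathcal X)$ admits some sequence $x^N\to m_0$ with $V_N(x^N)\to V(m_0)$.*

*Proof.* The last assertion follows from Lemma 4 and Proposition 1. For the first, Theorem 1 leaves only the upper bound. We may assume $\gamma\le1$. Counting points in cubes shows that $m_0$ has density at most $(1+\gamma)^{-d}\rho_*/\varphi$. The constant path thus has finite effort, and $V(m_0)<\infty$.

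Fix a nearly optimal path $m$. By mixing in a small multiple of the constant path, we may assume $\varphi\sup m<\rho_*$.

*Step 1: a plan with spare agents.* Fix a small $\zeta>0$ and a small box side $s$. Mollify $m$ and its flux in space and then in time. Do this so finely that the result $\tilde m$ is within $\zeta$ of $m$ and
$$\tilde m_0\le(1+\gamma)^{-d}\rho_*/\varphi+\zeta,\qquad\tilde m_0(Q)\ge m_0(Q)-\zeta|Q|/2\ \text{ for each box }Q. \tag{12}$$
Apply the construction of Proposition 1 to $N'=\lceil(1+\zeta)N\rceil$ agents and the plan with density $(\tilde m+\zeta)/(1+\zeta)$ and the mollified flux divided by $1+\zeta$. When the total effort is divided by $N$, the congestion integrand is $\Phi(\tilde m+\zeta)$. So this effort is asymptotically at most $\mathcal E(m)+o_\zeta(1)$, provided $\eta$ is small enough.

We change the start of the construction. By (12), for small $\zeta$ and $\eta$, all densities $\varrho_{B_0(y)}$ lie below $(1+\gamma/2)^{-d}\rho_*$. For large $k$, each piece of $H_{B_0(y)}$ then holds $k$ deterministic $(1+\gamma/2)$-separated points at distance at least $1$ from its boundary. Start from these points, insert one more transition in window $0$, and take $\delta<\gamma/40$. All estimates are unchanged.

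The initial state is now $z+\varepsilon\delta\xi$, where $z$ is deterministic and $(1+\gamma/2)\varepsilon$-separated. By (12), for large $N$ each box contains at least as many points of $z$ as of $x^N$. Delete agents until the counts agree. This leaves a safe system of $N$ agents with no larger total effort. With probability tending to one, its empirical path is within $O(\zeta)$ of $m$.

*Step 2: launch.* Let $Y(t)$, $0\le t\le t_0=C_\gamma s$, be the motion of Lemma 7 from $x^N$ to the remaining points of $z$, relabeled accordingly. We let agent $i$ follow $Y_i(t)+\varepsilon\Xi^i_t$, with independent processes $\Xi^i$ defined as follows. Draw the endpoint from the law of $\delta\xi_i$. Join $0$ to it by a Brownian bridge of diffusivity $\nu_N/\varepsilon^2$, conditioned to stay in the ball of radius $\gamma/20$. This motion is safe, since $2\cdot\gamma/20<\gamma/8$.

For $t\ge1$, the Dirichlet heat kernel of that ball, started at the center, is at least $c_\gamma e^{-C_\gamma t}$ on the concentric ball of half the radius. The relative entropy of $\Xi^i$ with respect to free Brownian motion is therefore at most $C_\gamma\nu_Nt_0/\varepsilon^2+C_{\gamma,\delta}$. By the converse to (1), $\varepsilon\Xi^i$ is generated with effort at most $C_\gamma\kappa^2t_0+o(1)$. Adding the drift $\dot Y_i$, the launch costs at most $C_\gamma(1+\kappa^2)s+o(1)$. The constant does not depend on $\zeta$, $s$ or the plan.

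*Step 3: concatenation.* At time $t_0$ the state has exactly the initial law of the system in Step 1. Follow that system for the remaining time. As $N\to\infty$ and then $s,\zeta\to0$, the empirical path tends to $m$ in probability and the effort is asymptotically at most $\mathcal E(m)$. Since $G$ is bounded and continuous, $\limsup V_N(x^N)\le\mathcal E(m)+G(m)$. ∎

### C. Collision avoidance in dilute swarms

When $\nu_N\gg h$, confining agents to cells of side $O(h)$ is too expensive. We instead let them follow the flow and open a small hole between the members of each close pair.

**Theorem 3.** *In the dilute regime, every smooth plan is realizable. Consequently, every $m_0\in\mathcal P(\mathcal X)$ admits $x^N\to m_0$ with $V_N(x^N)\to V(m_0)$.*

*Proof.* Replace $\varepsilon$ by $(1+1/N)\varepsilon$. This leaves $g$ unchanged and lets us work with distances at least $\varepsilon$. Put $R=\beta h$, where $\beta=\sqrt a$ for $d=3$ and $\beta=1/\log(1/a)$ for $d=2$. Then
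$$\varepsilon/R\to0,\qquad NR^d\to0,\qquad\nu_N^2N^2R^{2d-2}=\frac{g_N\beta^{2d-2}}{2c(a)}\to0 . \tag{13}$$

*Step 1: the pair map.* Let $f_0$ be the continuous radial function that vanishes on $B_\varepsilon$, equals $1$ outside $B_{R/2}$, and is harmonic in between. Direct calculation gives
$$\mathfrak c:=\int|\nabla f_0|^2=(1+o(1))h^{d-2}c(a),\qquad\mathfrak m:=\int(1-f_0^2)\le C\mathfrak cR^2 .$$
Fix a smooth radial probability density $\omega$ supported in $\{\frac12<|z|<1\}$. Define $f\ge0$ by $f^2=f_0^2+\mathfrak mR^{-d}\omega(\cdot/R)$. Then $\int_{B_R}f^2=|B_R|$. Since $\mathfrak cR^{2-d}\to0$,
$$2\nu_N^2N\int|\nabla f|^2=(1+o(1))g_N . \tag{14}$$

Let $S$ be the radial map taking radius $r>\varepsilon$ to the radius $s$ given by $s^d=d\int_\varepsilon^rf(t)^2t^{d-1}dt$. It has Jacobian $f^2$ and is the identity outside $B_R$. We claim that
$$|DS|\le C,\qquad|z|\,|DS^{-1}(z)|\le CR\quad(0<|z|\le R). \tag{15}$$
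For $r\ge R/2$, both $f$ and $s/r$ are $1+o(1)$, which suffices. For $r\le R/2$, put $\vartheta=1-\varepsilon/r$. There $f$ is increasing and concave, and $f\le C\vartheta$. Hence
$$C^{-1}\vartheta f^2r^d\le s^d\le f^2r^d .$$
From $s'=f^2(r/s)^{d-1}$ we get $s'\le C\vartheta^{(3-d)/d}\le C$ and $s/s'\le r$. Together with $s\le r$, this proves (15).

*Step 2: excluding triples.* The flow $\Gamma_t$ of $v=b-\nu\nabla\log\rho$ carries $\rho_0$ to $\rho_t$. Let $L$ bound the Lipschitz constants of $\Gamma_t$ and its inverse. With $\theta(t)=\min\{1,(t-1)_+\}$, define
$$\chi(y)=\prod_{i<j<k}\theta\Big(\frac{\operatorname{diam}\{y_i,y_j,y_k\}}{8LR}\Big),\qquad\mathcal Z_N=\int\chi^2\rho_0^{\otimes N}.$$
Draw $y(0)$ from $\chi^2\rho_0^{\otimes N}/\mathcal Z_N$, and set $y_i(t)=\Gamma_ty_i(0)$. The density of $y(t)$ is $\tilde P_t=\chi_t^2\rho_t^{\otimes N}/\mathcal Z_N$, where $\chi_t$ is the transported cutoff. No point ever has two others at distance less than $4R$.

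Adding a point cannot increase $\chi$, and leaves it unchanged if the new point is at distance at least $16LR$ from all others. Thus $\mathcal Z_n\ge(1-CNR^d)\mathcal Z_{n-1}$ for $n\le N$. It follows that the two-point marginal satisfies
$$\tilde P_t^{(2)}\le(1+o(1))\rho_t^{\otimes2}. \tag{16}$$
In particular it converges in total variation, so the empirical measure of $y(t)$ tends to $\rho_t$ in probability.

The gradient $\nabla_1\chi$ vanishes unless two other points lie within $16LR$ of $y_1$. Where $\chi(y_2,\dots,y_N)\ne0$, the number of such points is bounded by a dimensional constant. Hence $|\nabla_1\chi|\le CR^{-1}\chi(y_2,\dots,y_N)$. Summing over the choices of the two points and using (13), we get
$$\nu_N^2\,\mathbb E|\nabla_1\log\chi_t|^2\le C\nu_N^2R^{-2}(NR^d)^2\,\mathcal Z_{N-3}/\mathcal Z_N\to0 . \tag{17}$$

*Step 3: opening the holes.* Call $i,j$ *paired* if $|y_i-y_j|<R$. Define $\Theta(y)$ by keeping the midpoint of each pair and replacing its difference $z$ by $S^{-1}(z)$. Each point moves by at most $R/2$. So $\Theta$ preserves the set of pairs, is injective, and produces $\varepsilon$-separated configurations.

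On the image of $\Theta$, the path $Z(t)=\Theta(y(t))$ has density
$$P_t(x)=\tilde P_t(\Theta^{-1}x)\prod_{i<j}f(x_i-x_j)^2 .$$
Its square root, extended by zero, is Lipschitz. Indeed, $DS$ is bounded, and $f$ or $\chi_t$ tends to zero at the boundary of $\{P_t>0\}$. For a pair we have $|\dot z|\le C|z|$, so (15) gives $\dot Z_i=v(t,Z_i)+O(R)$. Lemma 5 now yields a safe system with feedback
$$u^i=b(t,x_i)+2\nu_N\sum_{j\ne i}\nabla\log f(x_i-x_j)+r_i . \tag{18}$$
By (15), the remainder satisfies
$$|r_i|\le o(1)+C\nu_N\big(\mathbf 1_{\{i\text{ paired}\}}+|\nabla_i\log\chi_t|+|\nabla_{i'}\log\chi_t|\big).$$
Here $i'$ is the partner of $i$, if there is one, and $\chi_t$ is evaluated at $\Theta^{-1}x$.

By (16), an agent is paired with probability $O(NR^d)$. Together with (17), this gives $\mathbb E|r_i|^2\to0$. The sum in (18) has at most one nonzero term. By (16), the substitution $z\mapsto S^{-1}(z)$ and (14),
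$$\frac12\,\mathbb E\Big|2\nu_N\sum_{j\ne i}\nabla\log f(X^i_t-X^j_t)\Big|^2\le(1+o(1))\,2\nu_N^2N\int|\nabla f|^2\int\rho_t^2\ \longrightarrow\ g\int\rho_t^2 .$$
The cross term with $b$ tends to zero by Cauchy–Schwarz, because it is supported on the event that $i$ is paired. All estimates are uniform in $t$, so (8) holds. Lemma 4 gives the second assertion. ∎

**Remark 1.** The feedback (18) depends only on agents within distance $O(R)=o(N^{-1/d})$. Up to the correction $r_i$, it is the mean-field drift plus an artificial potential field with pair potential $-2\nu_N\log f$.

## IV. Consequences

We first describe optimal swarms.

**Corollary 1.** *Let $x^N\to m_0$ be a sequence as in Theorem 2 or 3, with $V(m_0)<\infty$. Consider safe systems started at $x^N$ whose cost is $V_N(x^N)+o(1)$. Every limit in law of $\mu^N$ is concentrated on minimizers of the mean-field problem.*

*Proof.* By Theorem 1, a limit $\mu$ starts at $m_0$ and satisfies $\mathbb E[\mathcal E(\mu)+G(\mu)]\le V(m_0)$. The integrand is at least $V(m_0)$, so equality holds almost surely. ∎

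Next we determine when avoidance is free. Let $V^0$ be the uncorrected mean-field value, obtained by setting $\Phi=0$.

**Corollary 2.** *Suppose that $N\varepsilon^d\to0$ and $\nu_N\to\nu<\infty$.*

*(i) The infimum of the effort over all safe systems and initial configurations is $(1+o(1))g_NT+o(1)$.*

*(ii) For any $G$ and $m_0$, there exist $x^N\to m_0$ with $V_N(x^N)\to V^0(m_0)$ if and only if $g_N\to0$.*

*Proof.* (i) Pass to a subsequence with $g_N\to g\in[0,\infty]$. If $g<\infty$, apply Theorems 1 and 3 with $G=0$. The minimum of $\mathcal E$ is $gT$, since $\int\rho^2\ge1$ with equality for $\rho\equiv1$.

If $g=\infty$, use the time variable $\sqrt{g_N}\,t$. This divides the effort and the diffusivity by $\sqrt{g_N}$, and gives a dilute problem with $g=1$ and horizon $\sqrt{g_N}\,T$. By the first case and conditioning on the past, each unit time interval costs at least $1-o(1)$. For $\rho\equiv1$ and $b=0$, the construction of Theorem 3 has constant marginals and costs at most $1+o(1)$ per unit time. Undoing the time change proves (i).

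(ii) If $g_N\to0$, use Theorem 3. Otherwise some subsequence has $g_N\to g>0$. For finite $g$, Theorem 1 gives $\liminf V_N(x^N)\ge V^0(m_0)+gT$ along it. For infinite $g$, part (i) gives $V_N(x^N)\to\infty$ along it. ∎

At fixed noise in three dimensions, the condition $g_N\to0$ is exactly $\varepsilon=o(1/N)$, the scale that appears in [1]. In the plane it requires $\log(1/\varepsilon)/N\to\infty$. For example, with $\varepsilon=N^{-2}$ the least effort per agent is asymptotic to $8\pi\nu^2NT/(3\log N)$. This does not contradict [1], whose avoidance layer is noise-free and costs no effort.

Finally, Theorem 2 gives a Laplace principle for non-colliding Brownian balls at positive volume fraction. It is a two- and three-dimensional analogue of the action in [14], [15].

**Corollary 3.** *In the dense regime, for $(1+\gamma)\varepsilon$-separated $x^N\to m_0$ with $\gamma>0$, and for every bounded continuous $G$,*
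$$-\frac{2\nu_N}N\log\mathsf E_{x^N}\Big[e^{-NG(\mu^N)/(2\nu_N)};\ X_t\in D_N\text{ for all }t\Big]\to V(m_0).$$

*Proof.* By (1), its converse and the Gibbs variational principle, the left side equals $V_N(x^N)$. Apply Theorem 2. ∎

## V. Conclusion

For noisy agents with quadratic effort, exact collision avoidance survives in the mean-field limit as a local congestion cost. In the dense regime this cost is given by the hard-sphere Bose gas energy at every density below close packing, and in the dilute regime by an explicit quadratic term. A mean-field plan combined with a microscopic avoidance layer is asymptotically optimal once the planner includes this cost.

Several restrictions remain. In the dilute regime we attain the limit only from suitably chosen initial configurations. The dense controller needs coordination inside each cell and a centrally planned launch. We obtain no convergence rates, and we do not treat walls, inertia or bounded actuators.
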